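# How fast must iteration-wise refiners settle? Exact convergence conditions for Momentum-Net

Claude

*Autonomous unpublished manuscript*

**Abstract**—Momentum-Net applies a different refining network at each iteration. Its convergence theory lets consecutive refiners violate nonexpansiveness by a summable slack $\epsilon_i$, and concludes that limit points are fixed points. We determine which slack sequences force the reconstructions themselves to converge. For convex data-fits, the exact condition is $\sum_i(\sum_{j\ge i}\sqrt{\epsilon_j})^2<\infty$. For $\epsilon_i=i^{-p}$ this means $p>3$, whereas Momentum-Net assumes $p>1$ and the perturbation theory of fixed-point iterations needs $p>4$. Whenever the condition fails, a single refiner sequence makes the iterates accumulate at every solution of every convex problem on a given compact feasible set, although both asymptotic conditions of Momentum-Net hold. For strictly convex data-fits, the exact condition relaxes to $\sum_i\sqrt{\epsilon_i}<\infty$. For nonconvex data-fits, even zero slack is insufficient. We also show that, for a class of log-concave priors, exact minimum mean squared error (MMSE) denoisers have slack proportional to the squared change in noise level. Annealing them to zero noise gives convergence for all these priors if and only if the squared noise levels are summable.

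## 1 Introduction

Iterative neural networks (INNs) reconstruct an image by alternating a learned refiner with a model-based image reconstruction (MBIR) step. The refiner often changes with the iteration, either because each one is trained separately [1], [2] or because its noise level is annealed [8], [9]. A convergence guarantee must then limit how much the refiners change. This paper finds the exact limit for the measure of change introduced with Momentum-Net by Chun, Huang, Lim, and Fessler [1].

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^N$. For $Q\succeq0$, we set $\|u\|_Q^2=\langle u,Qu\rangle$, and $\|Q\|$ is the spectral norm. $P_{\mathcal X}$ is the projection onto a closed convex set $\mathcal X$. A map is nonexpansive if it is 1-Lipschitz. The prefix "A" refers to the appendices.

### 1.2 From one refiner to paired refiners

Chun et al. call refiners $\{\mathcal R_i\}$ *asymptotically nonexpansive paired operators* if

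$$\|\mathcal R_{i+1}(u)-\mathcal R_i(v)\|^2\le\|u-v\|^2+\epsilon_i\qquad\forall u,v,i,\tag{1}$$

with $\sum_i\epsilon_i<\infty$. Under (1) and a second condition on the trajectory, they show that limit points are fixed points. To obtain convergence of the whole sequence, they assume in addition that it is bounded and that the fixed points are isolated [1, §2.4.3].

For a convex data-fit and a nonexpansive limit refiner, the fixed points form a convex set, so isolation means uniqueness. Uniqueness can fail in underdetermined problems. For example, the residual autoencoder of [1, §3.1] is the identity near the origin, so there it cannot distinguish images with equal measurements. We therefore ask: *for which sequences $\{\epsilon_i\}$ does (1) force the reconstructions to converge?*

### 1.3 Challenges in existing analyses: Drifting operators

Classical theorems on nonstationary Krasnosel'skiĭ–Mann iterations require the uniform distances to a limit operator, on bounded sets, to be summable [4], [5]. Condition (1) bounds the $i$th distance by

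$$r_i\triangleq\sum_{j\ge i}\sqrt{\epsilon_j}\in[0,\infty],\tag{2}$$

and constant maps attain this bound. That route therefore needs $\sum_i r_i<\infty$. Cortild and Peypouquet [6] allow inertia, but assume a path of fixed points with summable increments.

The closest work is that of Attouch, Cabot, and Czarnecki [7]. They prove ergodic convergence of nonautonomous monotone flows when a Brézis–Haraux gap between the current operator and a given limit is integrable. Our Proposition 3 uses a gap of this kind. However, (1) compares only neighboring refiners and names no limit. We are not aware of an earlier necessary and sufficient condition on its slack.

### 1.4 Challenges in existing analyses: Annealed denoisers

Hurault [8] analyzes annealed gradient-step and MMSE denoisers without convexity. He proves point convergence when the noise level decreases to a *positive* floor at rate $O(i^{-\alpha})$ with $\alpha>1$. Pesme et al. [9] anneal to zero noise for smooth, everywhere positive log-concave priors, in a scheme whose target is a unique proximal point. Neither result covers annealing to zero noise when the limiting problem has many solutions.

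### 1.5 Contributions and organization of the paper

Section 2 answers the question of §1.2. On a compact feasible set, and under the momentum assumption of §2.2.2, the answer is as follows.

| Data-fit | Exact condition | For $\epsilon_i=(i+1)^{-p}$ |
|---|---|---|
| Strictly convex | $r_0<\infty$ | $p>2$ |
| Convex, not strictly | $\sum_i r_i^2<\infty$ | $p>3$ |
| Nonconvex | None suffices in general | None |

These conditions require no regularity of $\{\epsilon_i\}$. The second one is sharp for every limit refiner and every convex problem with more than one fixed point. Section 3 shows that annealed MMSE denoisers satisfy (1), and that the threshold remains sharp among them. All proofs are in the appendices.

## 2 Momentum-Net with drifting refiners

### 2.1 Architecture

Let $f$ be the data-fit, with the measurements suppressed, and let $F(x;z)=f(x)+\frac\gamma2\|x-z\|^2$ with $\gamma>0$. Fix $\rho\in(0,1)$, a majorization matrix $M$, and $x_{-1}=x_0\in\mathcal X$. For $i\ge0$, Momentum-Net performs refining, extrapolation, and MBIR:

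$$
\begin{aligned}
z_i&=(1-\rho)x_i+\rho\,\mathcal R_i(x_i),\\
\acute x_i&=x_i+\beta_i(x_i-x_{i-1}),\\
x_{i+1}&=\operatorname*{argmin}_{x\in\mathcal X}\ \langle\nabla F(\acute x_i;z_i),x\rangle+\tfrac12\|x-\acute x_i\|_M^2 .
\end{aligned}\tag{3}
$$

This is [1, Alg. 1] with shifted indices and a fixed majorizer, as used in the experiments of [1]. For a refiner $\mathcal R$, the fixed points of (3) form the set

$$\mathcal S(\mathcal R)=\{x\in\mathcal X:\ \langle\nabla f(x)+\gamma\rho(x-\mathcal R(x)),\,x'-x\rangle\ge0\ \ \forall x'\in\mathcal X\}.$$

By Brouwer's theorem, this set is nonempty if $\mathcal X$ is compact and $\mathcal R$ is continuous. Note that $\mathcal S(\mathrm{Id})=\operatorname{argmin}_{\mathcal X}f$ for convex $f$.

### 2.2 Convergence analysis

#### 2.2.1 Preliminaries

**Definition 1 (Slack).** For maps $S,T:\mathcal X\to\mathbb R^N$ and $a\ge0$, write $S\sim_aT$ if

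$$\|S(u)-T(v)\|^2\le\|u-v\|^2+a^2\qquad\forall u,v\in\mathcal X.$$

Refiners $\{\mathcal R_i\}$ *have slack* $\{\epsilon_i\}$ if $\mathcal R_i\sim_{\sqrt{\epsilon_i}}\mathcal R_{i+1}$ for all $i$.

Thus we impose (1) only on $\mathcal X$, and we do not assume that $\{\epsilon_i\}$ is summable. The square root of the slack behaves like a length. It is related to Vladimirov's distance between monotone operators [14]. Put $t_i=\sum_{j<i}\sqrt{\epsilon_j}$.

**Proposition 2 (Structure of paired refiners).** *Let $\mathcal X$ be convex, and let $\{\mathcal R_i\}$ have slack $\{\epsilon_i\}$.*

*(a) $\mathcal R_i\sim_{|t_i-t_j|}\mathcal R_j$ for $i\ne j$.*

*(b) If $r_0<\infty$, then $\mathcal R_i$ converges uniformly on $\mathcal X$ to a nonexpansive map $\mathcal R$, and $\mathcal R_i\sim_{r_i}\mathcal R$.*

*(c) There is a nonexpansive $\mathcal N:\mathbb R^{N+1}\to\mathbb R^N$ with $\|\mathcal R_i(u)-\mathcal N(u,t_i)\|\le\sqrt{2\epsilon_i}$ for all $i$ and $u\in\mathcal X$. If every $\mathcal R_i$ is nonexpansive, one can take $\mathcal R_i=\mathcal N(\cdot,t_i)$.*

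*Proof.* See §A.1.

Conversely, the slices $\mathcal N(\cdot,t_i)$ of any nonexpansive $\mathcal N$ satisfy (1). Paired refiners are therefore essentially one nonexpansive network with an extra scalar input. The quantity $r_i$ is the distance that this input has yet to travel.

#### 2.2.2 Assumptions

- *Assumption 1)* $\mathcal X$ is nonempty, closed, and convex. The data-fit $f:\mathbb R^N\to\mathbb R$ is convex, differentiable, and bounded below on $\mathcal X$.
- *Assumption 2)* $M=Q+\gamma I$ with $Q\succeq0$, and $f(u)\le f(v)+\langle\nabla f(v),u-v\rangle+\frac12\|u-v\|_Q^2$ for all $u,v$.
- *Assumption 3)* $0\le\beta_0\le\beta_1\le\dots\le\beta<1$.
- *Assumption 4)* At least one of the following holds:
  - (a) $\|z_i-x_i\|^2\le\|z_{i-1}-x_i\|^2+\Delta_i$ for $i\ge1$, with summable $\Delta_i\ge0$;
  - (b) $(\beta+\beta^2)\|Q\|<\gamma(1-\rho)$.

Assumption 2 follows from the $M$-Lipschitz condition of [1], and the momentum rule of [1] satisfies Assumption 3. Assumption 4(a) is the *asymptotic block-coordinate minimizer* condition of [1]. Assumption 4(b) is an alternative that does not involve the trajectory. It always holds without extrapolation.

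#### 2.2.3 Main convergence results

We first compare the refiners with a given limit.

**Proposition 3 (Square-summable distances suffice).** *Under Assumptions 1–4, let $\mathcal R$ be nonexpansive on $\mathcal X$ with $\mathcal S(\mathcal R)\neq\emptyset$. If $\mathcal R_i\sim_{\tau_i}\mathcal R$ and $\sum_i\tau_i^2<\infty$, then $\sum_i\|x_{i+1}-x_i\|^2<\infty$, and $\{x_i\}$ converges to a point of $\mathcal S(\mathcal R)$.*

*Proof.* See §A.3.

Together with Proposition 2, this gives a guarantee in terms of the slack alone.

**Theorem 4 (Whole sequence convergence).** *Under Assumptions 1–4, let the refiners have slack $\{\epsilon_i\}$ with*

$$\sum_{i\ge0}\Big(\sum_{j\ge i}\sqrt{\epsilon_j}\Big)^2<\infty.\tag{4}$$

*Then they converge uniformly on $\mathcal X$ to a nonexpansive $\mathcal R$. If $\mathcal S(\mathcal R)\ne\emptyset$, then $\{x_i\}$ converges to a point of $\mathcal S(\mathcal R)$. Without extrapolation, one also has $\|x_{i+1}-x_i\|=o(i^{-1/2})$.*

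*Proof.* See §A.3.

Neither boundedness nor isolation is assumed. The Hardy–Copson inequality [19] gives $\sum_i r_i^2\le4\sum_j(j+1)^2\epsilon_j$. For nonincreasing slack, we also have $r_i\ge(i+1)\sqrt{\epsilon_{2i}}$, so (4) is then equivalent to $\sum_j j^2\epsilon_j<\infty$.

Our main theorem shows that when (4) fails, the set of limit points can fill the entire fixed-point set.

**Theorem 5 (Every fixed point can be a limit point).** *Let $\mathcal X$ be nonempty, compact, and convex, let $\mathcal R:\mathcal X\to\mathbb R^N$ be nonexpansive, and let $\{\epsilon_i\}$ violate (4). Then there are nonexpansive refiners $\mathcal R_i$ that depend only on $\mathcal X$, $\mathcal R$, and $\{\epsilon_i\}$, satisfy (1) on all of $\mathbb R^N$, converge to $\mathcal R$ uniformly on $\mathcal X$, and have the following properties.*

*(a) In every run satisfying Assumptions 1–4, every point of $\mathcal S(\mathcal R)$ is a limit point of $\{x_i\}$.*

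*(b) If $\mathcal R=\mathrm{Id}$, then every run satisfying Assumptions 1–3 also satisfies Assumption 4(a), and its set of limit points equals $\operatorname{argmin}_{\mathcal X}f$.*

*Proof.* See §A.4.

The same refiners work for all data-fits, measurements, initial points, and algorithm parameters. When $\mathcal X$ is a box, each refiner in (b) is a clipping followed by a gain and a bias. Taking $\epsilon_i=(i+1)^{-3}$ shows that the two asymptotic conditions of [1] do not imply convergence, even when the refiners converge.

**Corollary 6 (Exact condition for each data-fit).** *Let $\mathcal X$ be compact with more than one point. Fix $f$, $x_0$, and parameters satisfying Assumptions 1–3 and 4(b). Then $\{x_i\}$ converges for every refiner sequence with slack $\{\epsilon_i\}$ if and only if*

- *$\sum_i\sqrt{\epsilon_i}<\infty$, when $f$ is strictly convex on $\mathcal X$;*
- *condition (4) holds, when $f$ is not strictly convex on $\mathcal X$.*

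*Proof.* See §A.5.

The Kurdyka–Łojasiewicz property is suggested in [1, §2.4.3] as a substitute for isolation. The next result shows that, for nonconvex data-fits, it is not enough to assume this property of $F$, or even to assume that all the data are semialgebraic.

**Proposition 7 (Nonconvex data-fits).** *On the unit disk, there are a quadratic data-fit and a fixed contractive polynomial refiner with the following properties: $F(\cdot\,;z)$ is strongly convex, $M$ is its exact majorizer, Assumption 4(a) holds, and the limit points of $\{x_i\}$ fill the unit circle.*

*Proof.* See §A.6.

### 2.3 Relations to previous works

**Example 8 (Summable perturbations).** Let $\mathcal X$ have diameter $D<\infty$, let $\mathcal R$ be nonexpansive, and suppose that $\sup_{\mathcal X}\|\mathcal R_i-\mathcal R\|\le\delta_i$. Then one can take $\tau_i^2=2D\delta_i+\delta_i^2$. Hence Proposition 3 contains the criterion $\sum_i\delta_i<\infty$ of [4], [5] in the present setting.

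**Example 9 (Conditioned networks).** Let $\mathcal R_i=\mathcal N(\cdot,c_i)$, where $\mathcal N$ is jointly nonexpansive in the image and in a conditioning vector $c_i$. Proposition 3 requires only $\sum_i\|c_i-c\|^2<\infty$ for some $c$. A perturbation argument would require the same sum without squares.

**Example 10 (BCD-Net).** BCD-Net is the iteration $x_{i+1}=\operatorname{argmin}_xF(x;\mathcal R_i(x_i))$. It is stated in [2, Thm. 2] and [1, §A.7] that summable slack suffices for its convergence when $f$ is a positive definite quadratic. This statement needs a stronger hypothesis. The constant refiners $\mathcal R_i\equiv\sin\log(i+1)$ have slack $(i+1)^{-2}$. With $f(x)=x^2/2$ on $\mathbb R$, they produce the nonconvergent iterates $x_{i+1}=\frac{\gamma}{1+\gamma}\sin\log(i+1)$.

## 3 Annealed MMSE refiners

This section shows that condition (1) and the threshold (4) arise for statistically optimal denoisers.

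### 3.1 Slack of MMSE denoisers

Let $\mathcal K\subset\mathbb R^N$ be compact and convex with nonempty interior. Consider a prior whose density is proportional to $\phi^\nu$ on $\mathcal K$, where $\nu\ge0$ and $\phi$ is concave and positive on the interior of $\mathcal K$. We call such a prior *power-concave*. Uniform priors on convex bodies correspond to $\nu=0$.

For $X$ drawn from the prior and an independent standard Gaussian $Z$, define

$$\mathcal D_\sigma(u)=\mathbb E[X\mid X+\sigma Z=u]\quad(\sigma>0),\qquad\mathcal D_0=P_{\mathcal K}.$$

**Proposition 11 (MMSE denoisers are paired).** *For a power-concave prior, all $u,v\in\mathbb R^N$, and all $\sigma,\tau\ge0$,*

$$\|\mathcal D_\sigma(u)-\mathcal D_\tau(v)\|^2\le\|u-v\|^2+2(N+\nu)(\sigma-\tau)^2.\tag{5}$$

*Proof.* See §A.7.

The proof uses the dimensional convexity of entropy [16], [17]. Inequality (5) is an analogue, for posterior means, of Kuwada's space-time contraction for heat flows [18]. The factor $N$ is necessary: for the uniform prior on $[0,1]^N$, the ratio $\|\mathcal D_\sigma(0)-\mathcal D_0(0)\|^2/\sigma^2$ tends to $2N/\pi$ as $\sigma\to0$.

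### 3.2 Noise schedule selection

For a schedule $\sigma_i\downarrow0$, (5) gives $r_i=\sqrt{2(N+\nu)}\,\sigma_i$. Condition (4) thus becomes $\sum_i\sigma_i^2<\infty$. This remains necessary when the refiners are restricted to exact MMSE denoisers of one fixed prior.

**Theorem 12 (Exact annealing condition).** *Let $\sigma_i>0$ tend to zero, and let $\mathcal R_i=\mathcal D_{\sigma_i}$.*

*(a) Suppose that $\sum_i\sigma_i^2<\infty$. For every power-concave prior and every $\mathcal X\subseteq\mathcal K$, each run satisfying Assumptions 1–3 converges to a minimizer of $f$ on $\mathcal X$.*

*(b) Suppose that $\sum_i\sigma_i^2=\infty$. Write $x=(a,h)$, and take $\mathcal X=\mathcal K=[-1,1]\times[0,1]$, $f(a,h)=h^2/2$, $M=(1+\gamma)I$, and $\beta_i=0$. For every $\gamma$, $\rho$, and $x_0$, there is a prior with a concave density on $\mathcal K$ for which $\{x_i\}$ does not converge.*

*Proof.* See §A.8.

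Part (a) places no condition on the trajectory. For $\sigma_i=(i+1)^{-\alpha}$, the exact range is $\alpha>1/2$.

In part (b), one of two pixels is observed, and the constraint is never active. The iteration is then gradient descent for regularization by denoising [3] with an annealed denoiser. The construction is in the spirit of the oscillating convex examples of Bolte and Pauwels [13].

## 4 Conclusions

The slack in (1) is a squared step length along a path of refiners. For strictly convex data-fits, convergence is guaranteed exactly when this path has finite length. For other convex data-fits, the remaining lengths must also be square-summable. For MMSE denoisers of power-concave priors, the remaining length is proportional to the noise level.

Our analysis assumes a fixed majorizer, and Assumption 4 controls the extrapolation. Extending the exact conditions to iteration-wise majorizers is left open.

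# Appendices

Throughout, $d_i=x_i-x_{i-1}$ and $b_i=x_i-\mathcal R_i(x_i)$.

## A.1 Proof of Proposition 2

We claim that $S\sim_aT$ and $T\sim_bU$ imply $S\sim_{a+b}U$. Given $u,w\in\mathcal X$, set $\lambda=a/(a+b)$, with $\lambda=0$ if $a+b=0$. Let $v=u+\lambda(w-u)\in\mathcal X$ and $L=(\|u-w\|^2+(a+b)^2)^{1/2}$. Then

$$\|S(u)-T(v)\|\le\lambda L,\qquad\|T(v)-U(w)\|\le(1-\lambda)L.$$

Adding these bounds proves the claim, and induction gives (a).

Taking $u=v$ in (a) shows that $\{\mathcal R_i\}$ is uniformly Cauchy when $r_0<\infty$. Letting $j\to\infty$ in (a) gives $\mathcal R_i\sim_{r_i}\mathcal R$. Letting $i\to\infty$ then shows that $\mathcal R$ is nonexpansive. This proves (b).

For (c), the claim applied through $\mathcal R_{i+1}$ gives $\mathcal R_i\sim_{2\sqrt{\epsilon_i}}\mathcal R_i$. Let $\{\mathbf e_{u,i}\}$ be the standard basis of $\ell^2(\mathcal X\times\mathbb N)$. By this relation and (a), the map

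$$(u,\ t_i,\ \sqrt{2\epsilon_i}\,\mathbf e_{u,i})\mapsto\mathcal R_i(u)$$

is well defined and nonexpansive. The Kirszbraun–Valentine theorem [15] states that a nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. Restricting this extension to points with third component zero gives $\mathcal N$. If all $\mathcal R_i$ are nonexpansive, omit the third component. ∎

## A.2 An energy inequality

The optimality condition of the MBIR step in (3) is

$$\langle Md_{i+1}-\beta_iQd_i+\nabla f(\acute x_i)+\gamma\rho\,b_i,\ x-x_{i+1}\rangle\ge0\qquad\forall x\in\mathcal X.\tag{A.1}$$

Passing to the limit in (A.1) gives the following fact.

**Lemma A.1.** *Suppose that $d_i\to0$ and that, along a subsequence, $x_i\to\bar x$ and $\mathcal R_i\to\mathcal R$ uniformly on $\mathcal X$. If $\mathcal R$ is continuous, then $\bar x\in\mathcal S(\mathcal R)$.*

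The next lemma restates the first step of the analysis in [1, §A.4].

**Lemma A.2.** *Assumptions 1–3 and 4(a) imply $\sum_i\|d_i\|^2<\infty$.*

*Proof.* Convexity, majorization, and (A.1) with $x=x_i$ give

$$F(x_{i+1};z_i)\le F(x_i;z_i)-\tfrac12\|d_{i+1}\|_M^2+\tfrac12\beta^2\|d_i\|_M^2.$$

Assumption 4(a) gives $F(x_i;z_i)\le F(x_i;z_{i-1})+\frac\gamma2\Delta_i$. Sum over $i$, and use $\beta<1$ and the lower bound on $f$. ∎

The following estimate is of inertial quasi-Fejér type [10], [11]. It drives both the positive and the negative results. Given $x^\star\in\mathcal S(\mathcal R)$, put $e_i=x_i-x^\star$, $\kappa=\beta+\beta^2$, $\beta_{-1}=0$, and

$$
\begin{aligned}
W_i&=\|e_i\|_M^2-\beta_{i-1}\|e_{i-1}\|_Q^2+\kappa\|d_i\|_Q^2,\\
\omega_i&=\|\mathcal R_i(x_i)-\mathcal R(x^\star)\|^2-\|e_i\|^2,\\
B(x)&=f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle\ge0.
\end{aligned}
$$

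Since $Q\preceq M$,

$$W_i\ge\|e_i\|_M^2-\beta\|e_{i-1}\|_M^2.\tag{A.2}$$

**Lemma A.3.** *Under Assumptions 1–4, there are $c>0$ and summable $\eta_i\ge0$ such that*

$$W_{i+1}+c\|d_{i+1}\|^2+2B(x_{i+1})\le W_i+\gamma\rho\,\omega_i+\eta_i.\tag{A.3}$$

*Proof.* Let $b^\star=x^\star-\mathcal R(x^\star)$ and $g=b_i-b^\star$. Convexity and Assumption 2 give

$$f(x_{i+1})-f(x^\star)\le\langle\nabla f(\acute x_i),e_{i+1}\rangle+\tfrac12\|d_{i+1}-\beta_id_i\|_Q^2.$$

Since $x^\star\in\mathcal S(\mathcal R)$, the left side is at least $B(x_{i+1})-\gamma\rho\langle b^\star,e_{i+1}\rangle$. Combining this with (A.1) at $x=x^\star$ yields

$$2\langle Md_{i+1}-\beta_iQd_i+\gamma\rho g,\ e_{i+1}\rangle+2B(x_{i+1})\le\|d_{i+1}-\beta_id_i\|_Q^2.$$

We substitute the three relations

$$
\begin{aligned}
2\langle Md_{i+1},e_{i+1}\rangle&=\|e_{i+1}\|_M^2-\|e_i\|_M^2+\|d_{i+1}\|_M^2,\\
2\langle Qd_i,e_{i+1}\rangle&=\|e_i\|_Q^2-\|e_{i-1}\|_Q^2+\|d_i\|_Q^2+2\langle Qd_i,d_{i+1}\rangle,\\
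2\langle g,e_{i+1}\rangle&=-\omega_i+\|g\|^2+2\langle g,d_{i+1}\rangle\ge-\omega_i-\|d_{i+1}\|^2.
\end{aligned}
$$

The last one uses $e_i-g=\mathcal R_i(x_i)-\mathcal R(x^\star)$. The terms in $\langle Qd_i,d_{i+1}\rangle$ cancel. Since $\beta_{i-1}\le\beta_i\le\beta$, we obtain

$$W_{i+1}+\gamma(1-\rho)\|d_{i+1}\|^2-\kappa\|d_{i+1}\|_Q^2+2B(x_{i+1})\le W_i+\gamma\rho\,\omega_i.$$

Under 4(b), take $c=\gamma(1-\rho)-\kappa\|Q\|$ and $\eta_i=0$. Under 4(a), take $c=\gamma(1-\rho)$ and $\eta_i=\kappa\|d_{i+1}\|_Q^2$, which is summable by Lemma A.2. ∎

## A.3 Proofs of Proposition 3 and Theorem 4

Fix any $x^\star\in\mathcal S(\mathcal R)$. Since $\omega_i\le\tau_i^2$, (A.3) shows that $W_i$ is bounded above. By (A.2) and $\beta<1$, the sequence $\{x_i\}$ is bounded, so $W_i$ is also bounded below. Hence (A.3) implies that $W_i$ converges and that $\sum_i\|d_i\|^2<\infty$.

Let $\bar x$ be a limit point of $\{x_i\}$. Because $\sup_{\mathcal X}\|\mathcal R_i-\mathcal R\|\le\tau_i\to0$, Lemma A.1 gives $\bar x\in\mathcal S(\mathcal R)$. Now choose $x^\star=\bar x$. Then $W_i$ converges and has a subsequence tending to zero, so $W_i\to0$. By (A.2),

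$$\limsup_i\|e_i\|_M^2\le\beta\limsup_i\|e_i\|_M^2,$$

and therefore $x_i\to\bar x$. This proves Proposition 3. Theorem 4, apart from the rate, follows by taking $\tau_i=r_i$ in view of Proposition 2(b).

For the rate, let all $\beta_i=0$ and put $k=d_i-d_{i+1}$. Adding (A.1) at steps $i$ and $i-1$, with $x=x_i$ and $x=x_{i+1}$ respectively, gives

$$\langle-Mk+\nabla f(x_i)-\nabla f(x_{i-1})+\gamma\rho(b_i-b_{i-1}),\ d_{i+1}\rangle\le0.$$

Bound $f(x_i-k)$ from above by Assumption 2 at $x_i$, and from below by convexity at $x_{i-1}$. Together with convexity at $x_i$, this gives

$$2\langle\nabla f(x_i)-\nabla f(x_{i-1}),d_{i+1}\rangle\ge-\|k\|_Q^2.$$

As in Lemma A.3, condition (1) gives $2\langle b_i-b_{i-1},d_{i+1}\rangle\ge-\epsilon_{i-1}-\|k\|^2$. Since $-2\langle Mk,d_{i+1}\rangle=\|d_{i+1}\|_M^2-\|d_i\|_M^2+\|k\|_M^2$, we conclude that

$$\|d_{i+1}\|_M^2\le\|d_i\|_M^2+\gamma\rho\,\epsilon_{i-1}.$$

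Thus $\|d_n\|_M^2\le\|d_i\|_M^2+\gamma\rho\,r_{i-1}^2$ for $1\le i\le n$. Summing over $n/2\le i\le n$ bounds $\frac n2\|d_n\|_M^2$ by the tail of a convergent series. ∎

## A.4 Proof of Theorem 5

The refiners pull weakly toward an anchor, as in Halpern's iteration [12]. The anchor changes only when the pull is zero.

Let $D>0$ bound the diameter of $\mathcal X$, and hence that of $\mathcal R(\mathcal X)$. Choose anchors $p_1,p_2,\ldots\in\mathcal R(\mathcal X)$ that have every point of $\mathcal R(\mathcal X)$ as a limit point.

**Step 1: Weights.** We construct indices $0=n_1<n_2<\cdots$ and weights $s_i\ge0$ such that

$$s_{n_j}=0,\qquad|s_{i+1}-s_i|\le\frac{\sqrt{\epsilon_i}}{2D},\qquad\max_{n_j\le i\le n_{j+1}}s_i\le2^{-j},\qquad\sum_{i=n_j}^{n_{j+1}}s_i^2=j.\tag{A.4}$$

Given $n=n_j$ and $m>n$, define

$$\tilde s_i=\min\Big\{2^{-j},\ \frac{t_i-t_n}{2D},\ \frac{t_m-t_i}{2D}\Big\},\qquad n\le i\le m.$$

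These weights vanish at both ends and satisfy the two inequalities in (A.4). By monotone convergence, as $m\to\infty$,

$$\sum_{i=n}^m\tilde s_i^2\ \longrightarrow\ \sum_{i\ge n}\min\Big\{2^{-j},\ \frac{t_i-t_n}{2D},\ \frac{r_i}{2D}\Big\}^2.$$

This limit is infinite. Indeed, $\sum_ir_i^2=\infty$ forces $r_n>0$, so $t_i-t_n$ is eventually bounded below by a positive constant. Also, $\sum_{i\ge n}\min\{a,r_i\}^2=\infty$ for every $a>0$.

Choose $n_{j+1}=m$ so that the sum is at least $j$. Multiplying the weights by a factor in $(0,1]$ makes it equal to $j$. Note that $\sum_is_i^4\le\sum_jj4^{-j}<\infty$.

**Step 2: Refiners.** For $n_j\le i\le n_{j+1}$, set

$$\mathcal R_i(u)=(1-s_i^2)\,\mathcal R(P_{\mathcal X}u)+s_i^2\,p_j.$$

The two definitions at a common endpoint agree, because the weight vanishes there. Each $\mathcal R_i$ is nonexpansive, and $\sup_{\mathcal X}\|\mathcal R_i-\mathcal R\|\le Ds_i^2\to0$.

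To verify (1), let $n_j\le i<n_{j+1}$. Put $w=\mathcal R(P_{\mathcal X}u)$, $w'=\mathcal R(P_{\mathcal X}v)$, and $\mu=(s_i^2+s_{i+1}^2)/2$. Then

$$\mathcal R_{i+1}(u)-\mathcal R_i(v)=(1-\mu)(w-w')+(s_{i+1}^2-s_i^2)\Big(p_j-\frac{w+w'}2\Big).$$

Since $s_i+s_{i+1}\le2\sqrt\mu$, the norm of this vector is at most $(1-\mu)\|u-v\|+\sqrt\mu\sqrt{\epsilon_i}$. The Cauchy–Schwarz inequality and $(1-\mu)^2+\mu\le1$ give (1).

**Step 3: Limit points.** Take a run satisfying Assumptions 1–4, and any $x^\star\in\mathcal S(\mathcal R)$. Convexity of the squared norm and nonexpansiveness of $\mathcal R$ give, in block $j$,

$$\omega_i\le s_i^2\big(\|p_j-\mathcal R(x^\star)\|^2-\|e_i\|^2\big).$$

Sum (A.3) over $n_j\le i<n_{j+1}$. The sequence $W_i$ is bounded because $\mathcal X$ is compact, and $\{\eta_i\}$ is summable. By (A.4), there is therefore a constant $C$, independent of $j$, with

$$\min_{n_j\le i<n_{j+1}}\|x_i-x^\star\|^2\le\frac Cj+\|p_j-\mathcal R(x^\star)\|^2.$$

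The right side tends to zero along a subsequence of $j$. Hence $x^\star$ is a limit point, which proves (a).

If $\mathcal R=\mathrm{Id}$, then $z_i-x_i=\rho s_i^2(p_j-x_i)$. Thus Assumption 4(a) holds with $\Delta_i=\rho^2D^2s_i^4$. By Lemmas A.1 and A.2, every limit point lies in $\mathcal S(\mathrm{Id})$. Together with (a), this proves (b). ∎

## A.5 Proof of Corollary 6

**Data-fit not strictly convex.** Sufficiency is Theorem 4. For necessity, choose distinct $u,v\in\mathcal X$ such that $f$ is affine on $[u,v]$. Both points minimize $f-\langle\nabla f(u),\cdot\rangle$ over $\mathbb R^N$, so $\nabla f(v)=\nabla f(u)$. The translation $\mathcal R(x)=x+\nabla f(u)/(\gamma\rho)$ therefore has $u,v\in\mathcal S(\mathcal R)$. If (4) fails, Theorem 5(a) makes both points limit points.

**Strictly convex data-fit, sufficiency.** Let $r_0<\infty$, let $\mathcal R$ be the limit refiner, and choose $x^\star\in\mathcal S(\mathcal R)$. Then $\omega_i\le r_i^2\to0$, and $B>0$ on $\mathcal X\setminus\{x^\star\}$.

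Fix $\xi>0$. Since $W_i\le\|e_i\|_M^2+\kappa\|d_i\|_Q^2$, compactness gives $\zeta>0$ such that $W_i\ge\xi$ implies $c\|d_i\|^2+2B(x_i)\ge\zeta$. By (A.3), for all large $i$,

$$W_{i+1}<\xi\qquad\text{or}\qquad W_{i+1}\le W_i-\zeta/2.$$

As $W_i$ is bounded below, it eventually falls below $\xi$ and stays there. Hence $\limsup_iW_i\le0$, and (A.2) gives $x_i\to x^\star$.

**Strictly convex data-fit, necessity.** For $u\in\mathcal X$, let $p(u)=u+\nabla f(u)/(\gamma\rho)$. The constant refiner with value $p(u)$ has fixed-point set $\{u\}$, because $u$ is the unique minimizer of $f+\frac{\gamma\rho}2\|\cdot-p(u)\|^2$.

Fix distinct $u,v\in\mathcal X$. If $r_0=\infty$, we can choose constant refiners whose values move by at most $\sqrt{\epsilon_i}$ at step $i$ and equal each of $p(u)$ and $p(v)$ infinitely often. They have slack $\{\epsilon_i\}$. If $x_i\to\bar x$, Lemma A.1 would give both $\bar x=u$ and $\bar x=v$, a contradiction. ∎

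## A.6 Proof of Proposition 7

Let $\mathcal X$ be the closed unit disk, and let $J$ be rotation by $\pi/2$. Take

$$f(x)=-\tfrac12\|x\|^2,\qquad\gamma=2,\qquad\rho=\tfrac12,\qquad\beta_i=0,\qquad\mathcal R(u)=\tfrac14(1-\|u\|^2)Ju.$$

On $\mathcal X$, the Jacobian of $\mathcal R$ has norm at most $1/2$. Composition with $P_{\mathcal X}$ extends $\mathcal R$ to a contraction on $\mathbb R^2$. The Hessian of $F(\cdot\,;z)$ is $M=I$, and (3) becomes

$$x_{i+1}=P_{\mathcal X}(2z_i)=P_{\mathcal X}(x_i+\mathcal R(x_i)).$$

Choose $0<\|x_0\|<1$, and put $q_i=1-\|x_i\|^2$. Since $\mathcal R(x_i)\perp x_i$, the projection is inactive and

$$q_{i+1}=q_i-(1-q_i)q_i^2/16\in(0,q_i).$$

Therefore $q_i\downarrow0$. Also $1/q_{i+1}-1/q_i\le1/15$, so $\sum_iq_i=\infty$. The polar angle of $x_i$ increases by $\arctan(q_i/4)$ at each step. These increments tend to zero and have infinite sum, so every point of the unit circle is a limit point.

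Finally, $\|z_{i-1}-x_i\|^2=\|x_i\|^2/4$ and $\|z_i-x_i\|^2=\|x_{i+1}\|^2/4$. Assumption 4(a) thus holds with $\Delta_i=(q_i-q_{i+1})/4$. ∎

## A.7 Proof of Proposition 11

As $\sigma\to0$, the posterior concentrates at $P_{\mathcal K}u$. It therefore suffices to treat $\sigma,\tau>0$. Put $n=N+\nu$, and let $\mu_0$ and $\mu_1$ be the posteriors for $(u,\sigma)$ and $(v,\tau)$.

For a probability measure $\mu=g\phi^\nu dx$ on $\mathcal K$, write $\mathcal G(\mu)=\int\log g\,d\mu$. Nonnegativity of relative entropy shows that $\mu_0$ minimizes

$$\tfrac12\int\|x-u\|^2d\mu+\sigma^2\mathcal G(\mu).\tag{A.5}$$

Let $X\sim\mu_0$ and $Y=T(X)\sim\mu_1$, where $T$ is the quadratic optimal transport map. For $t\in[0,1]$, let $X_t=(1-t)X+tY$ have law $\mu_t$. McCann's change-of-variables theorem [16] states that $\mu_t$ has a Lebesgue density $\varrho_t$ and that, almost surely,

$$\varrho_t(X_t)\det\big((1-t)I+t\nabla T(X)\big)=\varrho_0(X),$$

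where $\nabla T(X)\succeq0$. Write $g_t=\varrho_t/\phi^\nu$. Then $\psi_t\triangleq g_t(X_t)^{-1/n}$ satisfies

$$\psi_t=\varrho_0(X)^{-1/n}\Big[\det\big((1-t)I+t\nabla T(X)\big)\,\phi(X_t)^\nu\Big]^{1/n}.$$

Up to a positive factor, the right side is a weighted geometric mean of nonnegative concave functions of $t$. Hence $\psi_t\ge(1-t)\psi_0+t\psi_1$.

The functions $g_0$ and $g_1$ are bounded above and away from zero. We may therefore define

$$w=\exp\mathbb E\log(\psi_1/\psi_0)=\exp\big((\mathcal G(\mu_0)-\mathcal G(\mu_1))/n\big).$$

Jensen's inequality for the convex function $a\mapsto\log(1-t+te^a)$ gives

$$\mathcal G(\mu_t)-\mathcal G(\mu_0)=-n\,\mathbb E\log(\psi_t/\psi_0)\le-n\log(1-t+tw).$$

Compare $\mu_t$ with $\mu_0$ in (A.5), divide by $t$, and let $t\downarrow0$. This gives

$$0\le\mathbb E\langle X-u,Y-X\rangle+n\sigma^2(1-w).$$

The same optimal coupling, traversed in reverse, gives

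$$0\le\mathbb E\langle Y-v,X-Y\rangle+n\tau^2(1-1/w).$$

Add the two inequalities, and use $\sigma^2w+\tau^2/w\ge2\sigma\tau$. With $m=\mathbb E(X-Y)=\mathcal D_\sigma(u)-\mathcal D_\tau(v)$, we obtain

$$\|m\|^2\le\mathbb E\|X-Y\|^2\le\langle u-v,m\rangle+n(\sigma-\tau)^2.$$

Now $2\langle u-v,m\rangle\le\|u-v\|^2+\|m\|^2$ yields (5). ∎

## A.8 Proof of Theorem 12

**Part (a).** On $\mathcal X\subseteq\mathcal K$, inequality (5) gives $\mathcal D_{\sigma_i}\sim_{\tau_i}\mathrm{Id}$ with $\tau_i^2=2(N+\nu)\sigma_i^2$. In particular, $\|z_i-x_i\|^2\le\tau_i^2$, so Assumption 4(a) holds. Proposition 3 applies because $\mathcal X$ is compact.

**Part (b).** Take $\nu=1$, and write $x_i=(a_i,h_i)$ and $\theta=\gamma/(1+\gamma)$. Since $z_i\in\mathcal K$, the constraint is inactive, and

$$a_{i+1}=(1-\theta)a_i+\theta(z_i)_1,\qquad h_{i+1}=\theta(z_i)_2.$$

By (5), $0\le h_{i+1}\le\theta(h_i+\sqrt6\,\sigma_i)$, so $h_i\to0$.

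Let $q_i$ be the convolution of $\phi\mathbf 1_{\mathcal K}$ with the Gaussian density of covariance $\sigma_i^2I$. It is log-concave, because convolution preserves log-concavity [20]. Differentiating under the integral gives Tweedie's formula $\mathcal D_{\sigma_i}(x)=x+\sigma_i^2\nabla\log q_i(x)$. Therefore

$$a_{i+1}=a_i+\theta\rho\,\sigma_i^2\,\partial_a\log q_i(a_i,h_i).\tag{A.6}$$

**Step 1: Priors that are positive on the edge.** Let $\phi$ be concave, continuous, and positive on $\mathcal K$, with $\phi(\cdot,0)$ strictly increasing. We claim that $a_i>1/2$ infinitely often.

For fixed $|a|<1$, continuity gives

$$q_i(a,h_i)=\phi(a,0)\,\Phi(h_i/\sigma_i)+o(1),$$

where $\Phi$ is the standard normal distribution function. Since $\Phi(h_i/\sigma_i)\ge1/2$,

$$\frac{q_i(3/4,h_i)}{q_i(1/2,h_i)}\to\frac{\phi(3/4,0)}{\phi(1/2,0)}>1.$$

By log-concavity, there is $c>0$ such that $\partial_a\log q_i(a,h_i)\ge c$ for all $a\le1/2$ and all large $i$. If $a_i\le1/2$ for all large $i$, then (A.6) and $\sum_i\sigma_i^2=\infty$ would give $a_i\to\infty$. This contradiction proves the claim. By reflection, if $\phi(\cdot,0)$ is strictly decreasing, then $a_i<-1/2$ infinitely often.

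**Step 2: One prior with alternating slopes.** For numbers $0=L_0<L_1<\cdots$ tending to infinity, to be chosen below, define

$$\phi_j(a,h)=\min_{0\le l\le j}\big\{4^{-l}(2+(-1)^la)+L_lh\big\},\qquad\phi=\inf_j\phi_j.$$

Each $\phi_j$ is concave and continuous, satisfies $0<\phi_j\le3$, and has

$$\phi_j(a,0)=4^{-j}(2+(-1)^ja).$$

The function $\phi$ agrees with $\phi_j$ where $h\ge3/L_{j+1}$. Hence $\phi$ is concave, positive for $h>0$, and satisfies

$$\|\phi-\phi_j\|_{L^1(\mathcal K)}\le18/L_{j+1}.$$

Suppose that $L_0,\dots,L_j$ have been chosen. By Step 1, the run with prior $\phi_j$ has an index $i_j>j$ with $(-1)^ja_{i_j}>1/2$.

For $\sigma>0$, the denoiser $\mathcal D_\sigma(u)$ is a ratio of integrals of the prior against bounded continuous kernels, with a positive denominator. It is therefore jointly continuous in $u$ and in the unnormalized prior, viewed in $L^1(\mathcal K)$. Consequently, $a_{i_j}$ depends continuously on the prior. Choose $L_{j+1}\ge L_j+1$ so large that $(-1)^ja_{i_j}>1/2$ remains true for every prior within $L^1$ distance $18/L_{j+1}$ of $\phi_j$.

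The run with the final prior $\phi$ then satisfies $(-1)^ja_{i_j}>1/2$ for every $j$. It does not converge. ∎
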